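\documentclass{amsart}

\usepackage{amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Eb}{\mathcal{E}_\partial}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eig}{\operatorname{eig}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Boundary effects in manifold learning with bi-stochastic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
How accurately does a bi-stochastic kernel approximate its limiting diffusion
when the underlying manifold has a boundary? Marshall and Coifman identified the
limiting generator on finite sums of Neumann eigenfunctions, without a rate. We
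show that the generators converge in $L^p$ precisely on the Neumann domain, and
we find the leading error. We then expand the resolvent in operator norm. At
bandwidth $\sqrt\eps$ its error is $\kappa\sqrt\eps$ times an explicit boundary
operator, up to $\cO(\eps)$, where $\kappa$ depends only on the kernel and the
dimension. Among exponentially decaying radial kernels that are positive
definite in every dimension, the Gaussian is the only one for which this term
vanishes. For the Gaussian we compute the eigenvalues through order
$\eps^{3/2}$, where the boundary first appears. On a smooth Euclidean domain,
every nonzero eigenvalue has an error of exactly this order.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction}

Diffusion maps \cite{CL} and related methods describe a data set through the
spectrum of a normalized kernel. One natural normalization imitates the heat
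kernel by making the kernel both symmetric and Markov. Given a measure space
$(X,d\hat\mu)$ and a symmetric kernel $k$, one looks for a positive function $d$
such that
$$
\int_X \frac{k(x,y)}{d(x)d(y)}\,d\hat\mu(y)=1 \quad\text{for all}\quad x\in X.
$$
The normalized kernel is called bi-stochastic. For positive continuous kernels
on compact spaces, the existence of $d$ goes back to Knopp and Sinkhorn
\cite{KS}. Marshall and Coifman \cite{MC} took $X$ to be a compact Riemannian
manifold with boundary and identified the generator that arises as the bandwidth
tends to zero. The later refinements known to us \cite{AHMP,ChL,LC,MP,WR} all
concern spaces without boundary, and Gaussian or diffusion kernels.

Here we return to the setting of \cite{MC} and determine the error of the
approximation. Section \ref{results} contains the statements. Theorem \ref{thm1}
identifies all functions on which the generators converge and gives the leading
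error. Theorem \ref{thm2} gives convergence in operator norm at the sharp rate,
and leads to a characterization of the Gaussian. Theorem \ref{thm3} gives two
further terms for the eigenvalues of the Gaussian kernel. They are proved in
Sections \ref{proof1}, \ref{proof2} and \ref{proof3}. All results concern the
integral operator of a single fixed measure. We do not treat sampling error,
bandwidth-dependent weights or reference measures.

\section{Main Results}\label{results}
\subsection{The generator}
Let $X$ be a compact connected smooth Riemannian manifold of dimension $n$, with
smooth and possibly empty boundary, isometrically embedded in $\R^D$. Let
$d\hat\mu=\rho\,dx$, where $dx$ is the volume measure and $\rho\in C^3(X)$ is
positive. In \cite{MC}, $\rho=q/w$ is a sampling density divided by a weight.
Norms and inner products are taken with respect to $d\hat\mu$. Put
$$
k_\eps(x,y)=h\left(\frac{|x-y|^2}{\eps}\right),
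$$
where $|\cdot|$ is the Euclidean norm, and where $h\ge0$ is continuous on
$[0,\infty)$, is $C^3$ on $(0,\infty)$, and satisfies
\begin{equation}\label{hyp}
h(0)>0,\qquad |t^jh^{(j)}(t)|\le Ce^{-c\sqrt t}\quad\text{for}\quad 0\le j\le3.
\end{equation}
This allows all smooth positive profiles that decay exponentially together with
their derivatives. It also allows smooth compactly supported profiles and
$h(t)=e^{-\sqrt t}$. Throughout, $\eps$ is small, and $C,c>0$ are constants that
depend only on $X$, $\rho$, $h$ and any fixed exponent or eigenvalue under
discussion.

By Section \ref{existence} there is a unique positive continuous $d_\eps$ such
that $b_\eps(x,y)=k_\eps(x,y)/(d_\eps(x)d_\eps(y))$ is bi-stochastic with
respect to $d\hat\mu$. Define
$$
B_\eps f(x)=\int_X b_\eps(x,y)f(y)\,d\hat\mu(y)\quad\text{and}\quad
L_\eps=\frac{I-B_\eps}{\eps}.
$$
Let $Z$ be a random vector in $\R^n$ with density proportional to $h(|z|^2)$,
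and let $\sigma^2=\E Z_1^2$. The limiting operator is
$$
L=\frac{\sigma^2}{2}\Delta_\rho,\qquad \Delta_\rho f=-\rho^{-1}\dv(\rho\nabla f),
\qquad\text{on}\quad
W^{2,p}_N=\{f\in W^{2,p}(X):\partial_\nu f=0\text{ on }\partial X\},
$$
where $\nu$ is the inward unit normal. We write $H^2_N=W^{2,2}_N$, and we write
$\nabla^\partial$ and $\Delta^\partial_\rho$ for the analogs of $\nabla$ and
$\Delta_\rho$ on the manifold $\partial X$.

The boundary enters through a bi-stochastic normalization on the half-line. Let
$k_0$ be the density of $Z_n$. We show in Section \ref{existence} that there is
a unique positive $U$, with $\log U$ bounded, such that
$$
U(\tau)\int_0^\infty k_0(\tau-t)U(t)\,dt=1\quad\text{for}\quad\tau\ge0.
$$
Extend $U$ by zero to the negative axis and put $N(\tau,r)=U(\tau)U(\tau+r)-1$.
The equation for $U$ then reads
\begin{equation}\label{mean0}
\E\,N(\tau,Z_n)=0\quad\text{for}\quad\tau\ge0.
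\end{equation}
Define the exponentially decaying profiles
$$
\Psi_1(\tau)=\E\left[N(\tau,Z_n)\left(\tau Z_n+\tfrac12Z_n^2\right)\right]
\quad\text{and}\quad
\Psi_2(\tau)=\tfrac12\E\left[N(\tau,Z_n)Z_1^2\right],
$$
except that $\Psi_2=0$ when $n=1$. For $x\in X$, let $s(x)$ be the geodesic
distance to $\partial X$, and put $\tau=s(x)/\sqrt\eps$. In a fixed collar of
$\partial X$, let $x_0$ be the boundary point at which this distance is
attained. Terms involving $x_0$ are omitted outside the collar, and
$\tau=\infty$ if $\partial X$ is empty.

\begin{theorem}\label{thm1}
{\rm(i)} Let $1<p<\infty$ and $f\in L^p(X)$. If $f\in W^{2,p}_N$, then
$L_\eps f\to Lf$ in $L^p$ as $\eps\to0$. Otherwise $\|L_\eps f\|_{L^p}\to\infty$.

{\rm(ii)} If $f\in C^4(X)$ and $\partial_\nu f=0$ on $\partial X$, then
uniformly on $X$
$$
L_\eps f(x)=Lf(x)-\Psi_1(\tau)\,\partial_\nu^2f(x_0)
+\Psi_2(\tau)\,\Delta^\partial_\rho f(x_0)
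+\cO\left((\eps+\sqrt\eps\,e^{-c\tau})\|f\|_{C^4}\right).
$$
\end{theorem}

\noindent Integrating (ii) over $X$ gives, for $1\le p<\infty$,
$$
\lim_{\eps\to0}\eps^{-1/2}\|L_\eps f-Lf\|_{L^p}^p
=\int_{\partial X}\int_0^\infty
\left|\Psi_1(\tau)\partial_\nu^2f-\Psi_2(\tau)\Delta^\partial_\rho f\right|^p
d\tau\,\rho\,dx_0.
$$
For example, let $h$ be Gaussian, meaning that $h(t)=h(0)e^{-t/(2\sigma^2)}$.
The coordinates of $Z$ are then independent, so $\Psi_2=0$ by \eqref{mean0}.
Also, $2\Psi_1(\tau)+\tau^2+\sigma^2$ is the second moment of the probability
density on $t\ge0$ proportional to $e^{\tau t/\sigma^2}k_0(t)U(t)$. Hence
$2\sigma^2\Psi_1'(0)$ is the covariance of $t$ and $t^2$ under this density at
$\tau=0$, which is positive. So the $L^p$ error has exact order $\eps^{1/(2p)}$,
and convergence is not uniform, unless $\partial_\nu^2f$ vanishes on
$\partial X$.

\subsection{Connection to earlier convergence results}
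Theorem 1 of \cite{MC} states that $L_\eps f\to Lf$ in $L^2$ when $f$ is a
finite sum of Neumann eigenfunctions of the Laplace--Beltrami operator. The
argument there applies to $d_\eps$ expansions that hold for a fixed function. By
Proposition \ref{scaling} below, $d_\eps$ changes by a constant factor across a
boundary layer of width $\sqrt\eps$, so we give an independent proof.

For the Gaussian kernel on a closed manifold, Cheng and Landa \cite{ChL} obtain
a bias of order $\eps$ on smooth functions, together with sampling bounds. Landa
and Cheng \cite{LC} expand the normalization function in the same setting. They
prove a uniform first-order expansion for $n\le3$ and conjecture it in higher
dimensions \cite[Remark 1]{LC}; this is the case $\partial X=\emptyset$ of
Proposition \ref{scaling}. Generators of same-marginal Schr\"odinger bridges are
studied in \cite{AHMP} on $\R^n$ and in \cite{MP} on manifolds without boundary.
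For unnormalized kernels on Euclidean domains, strong convergence on Neumann
functions, with rates, is due to Abels and Hurm \cite{AH} and to Abels, Hurm and
Knopf \cite{AHK}.

\subsection{The resolvent}
For other normalizations, the quadratic form and the spectrum on manifolds with
boundary are studied in \cite{VBA} and \cite{PH}. Operator-norm estimates for
convolution-type operators on $\R^n$ appear in \cite{PSSZ}. Our second result is
an operator-norm expansion for $L_\eps$. Put
$$
R=(I+L)^{-1},\qquad R_\eps=(I+L_\eps)^{-1},\qquad
\Eb(f,v)=\int_{\partial X}\nabla^\partial f\cdot\nabla^\partial v\,\rho\,dx_0,
\qquad \kappa=\int_0^\infty\Psi_2(\tau)\,d\tau.
$$
Since $R$ maps $L^2$ onto $H^2_N$, the formula
$\langle\Gamma f,v\rangle=\Eb(Rf,Rv)$ defines a bounded operator $\Gamma\ge0$ on
$L^2$. It is nonzero whenever $n\ge2$ and $\partial X\ne\emptyset$.

\begin{theorem}\label{thm2}
In the operator norm on $L^2(X,d\hat\mu)$,
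$$
\left\|R_\eps-R+\kappa\sqrt\eps\,\Gamma\right\|\le C\eps.
$$
In particular, if $h$ is Gaussian, then $\|R_\eps-R\|\le C\eps$.
\end{theorem}

\noindent No kernel can do better than order $\eps$. Indeed, $B_\eps$ and $R$
are compact, so $\|R_\eps-R\|\ge\eps/(1+\eps)$.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $L$. Let
$1=\beta_0\ge\beta_1\ge\cdots$ be the positive eigenvalues of $B_\eps$, and put
$\lambda_{j,\eps}=-\eps^{-1}\log\beta_j$. Fix an eigenvalue
$\lambda=\lambda_j=\dots=\lambda_{j+l-1}$ of multiplicity $l$, with eigenspace
$E$. For a quadratic form $Q$ on $E$, let
$\eig_0(Q)\le\dots\le\eig_{l-1}(Q)$ be its eigenvalues relative to the $L^2$
inner product.

\begin{corollary}\label{cor1}
For $0\le i<l$ we have
$\lambda_{j+i,\eps}=\lambda+\sqrt\eps\,\eig_i(\kappa\Eb)+\cO(\eps)$. The
corresponding unit eigenfunctions of $B_\eps$ lie within $L^2$ distance
$C(|\kappa|\sqrt\eps+\eps)$ of $E$.
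\end{corollary}

\noindent The heat semigroup is also approximated in norm, uniformly in the
number of steps.

\begin{corollary}\label{cor2}
For all integers $m\ge1$ we have
$\|B_\eps^m-e^{-m\eps L}\|\le C\left(|\kappa|m^{-1/2}+m^{-1}\right)$.
\end{corollary}

\noindent By Schoenberg's theorem \cite{Sch}, the kernel $h(|x-y|^2)$ is
positive definite on $\R^D$ for every $D$ if and only if
$h(t)=\int_{[0,\infty)}e^{-\alpha t}dm(\alpha)$ for a finite positive measure
$m$. In this class the constant $\kappa$ singles out the Gaussian.

\begin{corollary}\label{cor3}
Let $n\ge2$, and suppose that $h(|x-y|^2)$ is positive definite in every
dimension. Then $\kappa\le0$, with equality if and only if $h$ is Gaussian.
Consequently, if $\partial X\ne\emptyset$ and $h$ is not Gaussian, then
$\|R_\eps-R\|$ and at least one eigenvalue error have exact order $\sqrt\eps$.
\end{corollary}

\noindent These three corollaries are proved at the end of Section \ref{proof2}.

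\subsection{Eigenvalues for the Gaussian kernel}
Wormell and Reich \cite{WR} discovered that on a flat torus the bi-stochastic
Gaussian kernel satisfies $\lambda_{j,\eps}=\lambda_j+\cO(\eps^2)$. We determine
what becomes of this in the presence of curvature and a boundary. After
rescaling $\eps$ we may take $h(t)=e^{-t/2}$, so that $L=\frac12\Delta_\rho$.
Let $\II$ be the second fundamental form of $X$ in $\R^D$, and write
$|\II(u,\cdot)|^2=\sum_i|\II(u,e_i)|^2$ for an orthonormal frame $(e_i)$. The
map $u\mapsto\nabla_u\nu$, with the covariant derivative of $X$, is the shape
operator of $\partial X$ in $X$ up to sign. Define the numerical constant
$$
\gamma=-\frac18\int_0^\infty\E\left[N(\tau,Z_n)Z_n^2\right]d\tau,
$$
and define a quadratic form on $E$ by
$$
Q_\eps(f)=\frac\eps4\int_X|\II(\nabla f,\cdot)|^2\,d\hat\mu
+\gamma\,\eps^{3/2}\int_{\partial X}\left((\partial_\nu^2f)^2
+2|\nabla_{\nabla f}\nu|^2-2|\II(\nabla f,\nu)|^2\right)\rho\,dx_0.
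$$

\begin{theorem}\label{thm3}
Suppose that $h(t)=e^{-t/2}$ and $\rho\in C^\infty(X)$. Then $\gamma>0$, and
$$
\lambda_{j+i,\eps}=\lambda+\eig_i(Q_\eps)+\cO(\eps^{7/4})
\quad\text{for}\quad0\le i<l.
$$
\end{theorem}

\noindent Thus the boundary contributes nothing at the orders $\sqrt\eps$ and
$\eps$. For example, on a unit sphere $\eig_i(Q_\eps)=\eps\lambda/2$. On
$[0,\pi]$ with $\rho=1$ we get
$\lambda_{j,\eps}=j^2/2+(4\gamma/\pi)j^4\eps^{3/2}+\cO(\eps^{7/4})$. The second
example is typical of flat domains.

\begin{corollary}\label{cor4}
In Theorem \ref{thm3}, let $X$ be the closure of a smooth bounded domain in
$\R^n$. Then for every $j\ge1$, the quantity
$\eps^{-3/2}(\lambda_{j,\eps}-\lambda_j)$ has a finite, strictly positive limit
as $\eps\to0$.
\end{corollary}

\section{Proof of Theorem \ref{thm1}}\label{proof1}
\subsection{Notation}
Put $\delta=\sqrt\eps$. Multiplying $h$ by a constant does not change $B_\eps$,
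so we assume that $\int_{\R^n}h(|z|^2)dz=1$. Let
$K(x,y)=\delta^{-n}k_\eps(x,y)$, acting on functions by integration against the
volume measure. With $a=\delta^{n/2}\rho/d_\eps$, bi-stochasticity means
$$
a\,Ka=\rho,\qquad\text{and then}\qquad B_\eps f=\frac{K(af)}{Ka}.
$$
The measure $d\pi=K(x,y)a(x)a(y)\,dx\,dy$ is symmetric, with marginals
$d\hat\mu$.

Cover $X$ by finitely many charts, smooth up to their closures and with convex
coordinate domains. Each is either an interior chart, whose closure misses
$\partial X$, or a boundary chart. A boundary chart lies in the collar and has
product coordinates $(x',x_n)$, where $x'$ are coordinates of $x_0$ and
$x_n=s(x)$, as in \cite{VBA}. There the metric satisfies $g_{nn}=1$ and
$g_{in}=0$ for $i<n$. We write $J=\sqrt{\det g}$ and
$|z|_x^2=\sum g_{ij}(x)z_iz_j$.

Choose smooth functions $\chi$, one compactly supported in each chart, with
$\sum\chi^2=1$. In each chart fix a compact convex set containing the support of
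$\chi$, called the core. In a boundary chart we take it of the form
$O\times[0,s_1]$. Local estimates are made at points of the core. Points outside
the chart are at distance at least $c$ from the core, so they contribute
$\cO(e^{-c/\delta})$, and we absorb such terms without comment. We write the
computations in a boundary chart. Those in an interior chart are obtained by
replacing $U$ by $1$ and dropping all terms that decay exponentially in $\tau$.

\subsection{Existence and stability of the normalization}\label{existence}
We treat two metric measure spaces $(Y,\dist,m)$ with kernels $\mathcal K$ at
once. The first is $(X,|x-y|/\delta,\delta^{-n}dx)$ with $\mathcal K=k_\eps$.
The second is the half-line with Lebesgue measure and
$\mathcal K(\tau,t)=k_0(\tau-t)$. In both cases there is $r_0>0$ such that,
uniformly in $\delta$,
$$
c\,1_{\{\dist\le2r_0\}}\le\mathcal K\le Ce^{-c\dist},\qquad
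m(B(x,r_0))\ge c,\qquad m(B(x,r))\le C(1+r)^n,
$$
where $B(x,r)$ denotes a ball. Let $\mathcal B$ be the Banach space of bounded
measurable functions on $Y$. The next proof uses the overlap idea behind the
zero-two law \cite{OS}.

\begin{lemma}\label{linear}
Let $P$ be a Markov kernel with $M^{-1}\mathcal K\le P\le M\mathcal K$. Then
$\|P-P^2\|_{\mathcal B\to\mathcal B}\le2-c$, the operator $I+P$ is invertible on
$\mathcal B$, and
$$
|(I+P)^{-1}r(x)|\le C\sup_y e^{-c\dist(x,y)}|r(y)|.
$$
The constants may depend on $M$, but not on $\delta$.
\end{lemma}

\begin{proof}
The probability densities $P(x,\cdot)$ and $P^2(x,\cdot)$ are both bounded below
on $B(x,r_0)$. Hence $\int|P-P^2|(x,y)\,dm(y)\le2-2\eta$ for some $\eta>0$. Both
have exponential tails, so for small $\alpha>0$
$$
\int|P-P^2|(x,y)\,e^{\alpha\dist(x,y)}\,dm(y)\le2-\eta.
$$
Thus $P-P^2$ has norm at most $2-\eta$, and $P$ is bounded, both for the
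supremum norm and for each of the norms $\sup_ye^{-\alpha\dist(x,y)}|r(y)|$.
Since $(I+P)(2I-P)=2I+P-P^2$, the inverse of $I+P$ is
$\frac12(2I-P)\sum_{k\ge0}2^{-k}(P^2-P)^k$. This operator is bounded in all of
these norms.
\end{proof}

\noindent The function $\tau$ is Lipschitz for $\dist$, uniformly in $\delta$.
Therefore a bound $|r|\le A+A'e^{-c\tau}$ implies
$|(I+P)^{-1}r|\le C(A+A'e^{-c'\tau})$ for some $c'>0$.

\begin{lemma}\label{nonlinear}
The map $F(\phi)=\phi+\log\mathcal Ke^\phi$ is a bijection of $\mathcal B$, and
$\|\phi\|_\infty$ is bounded in terms of $\|F(\phi)\|_\infty$. Moreover,
$F(\phi_1)-F(\phi_0)=(I+P)(\phi_1-\phi_0)$, where $P$ is as in Lemma
\ref{linear}, with $M$ bounded in terms of $\|\phi_0\|_\infty$ and
$\|\phi_1\|_\infty$.
\end{lemma}

\begin{proof}
Let $v=e^\phi$ satisfy $c\le v\,\mathcal Kv\le C$. For any ball $B$ of radius
$r_0$,
$$
\left(\int_Bv\,dm\right)^2\le C\int_Bv\,\mathcal Kv\,dm\le C.
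$$
By Fubini's theorem and the lower bound on the measure of balls,
$$
\mathcal Kv(x)\le C\int e^{-c\dist(x,y)}\int_{B(y,r_0)}v\,dm\,dm(y)\le C.
$$
Hence $v\ge c$, so $\mathcal Kv\ge c$, so $v\le C$.

The map $F$ is $C^1$, with derivative $I+P_\phi$, where
$P_\phi(x,y)=\mathcal K(x,y)e^{\phi(y)}/\mathcal Ke^\phi(x)$. Integrating along
the segment from $\phi_0$ to $\phi_1$ gives the stated identity, so $F$ is
injective by Lemma \ref{linear}. Its range is open by the inverse function
theorem. If $F(\phi_k)$ converges, then $(\phi_k)$ is bounded, and hence Cauchy
by the identity. So the range is also closed, and $F$ is onto.
\end{proof}

\noindent We define $\log a=F^{-1}(\log\rho)$ on $X$ and $\log U=F^{-1}(0)$ on
the half-line. Then $a=\rho/Ka$ is continuous and $c\le a\le C$. On the
half-line $F(0)=\cO(e^{-c\tau})$, so $|U(\tau)-1|\le Ce^{-c\tau}$. Hence, for
$\tau\ge0$ and $0\le\theta\le1$,
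$$
|N(\tau-\theta r,r)|\le Ce^{-c(\tau-|r|)_+}.
$$
We often combine bounds of this kind with the inequality
$e^{-c_1|z|}e^{-c_2(\tau-|z|)_+}\le e^{-c|z|-c\tau}$, where
$c=\min(c_1/2,c_2)$.

\subsection{A useful lemma}
\begin{lemma}\label{taylor}
Let $\alpha_1,\alpha_2$ be $C^3$ on the closure of a chart. Let $\xi$ lie in its
core, let $0\le\theta\le1$, and suppose that $x=\xi-\theta\delta z$ and
$y=\xi+(1-\theta)\delta z$ lie in the chart. Then
$$
k_\eps(x,y)\alpha_1(x)\alpha_2(y)
=\Lambda_0+\delta\Lambda_1+\delta^2\Lambda_2+\cO(\delta^3e^{-c|z|}),
\qquad\Lambda_0=h(|z|_\xi^2)\alpha_1(\xi)\alpha_2(\xi).
$$
Each $\Lambda_i(\xi,\theta,z)$ is defined for all $z\in\R^n$, has parity
$(-1)^i$ in $z$, and satisfies
$|\Lambda_i|+|\partial_\xi\Lambda_i|\le Ce^{-c|z|}$.
\end{lemma}

\begin{proof}
Let $\iota$ be the embedding in these coordinates. Then $k_\eps(x,y)=h(q)$,
where
$$
q=\left|\int_0^1D\iota(\xi+(t-\theta)\delta z)\,z\,dt\right|^2
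$$
is comparable with $|z|^2$. A derivative of $q$ in $(\delta,\xi)$ that has order
$i$ in $\delta$ is $\cO(q|z|^i)$. By \eqref{hyp}, all derivatives of
$h(q)\alpha_1(x)\alpha_2(y)$ in $(\delta,\xi)$ of order at most three are
therefore $\cO(e^{-c|z|})$. Now apply Taylor's formula in $\delta$. The
coefficients of $\delta^i$ in $q$, $\alpha_1(x)$ and $\alpha_2(y)$ are
homogeneous polynomials in $z$ of degrees $i+2$, $i$ and $i$, which gives the
parity.
\end{proof}

\noindent Put $W(x,z)=\rho(x)J(x)^2h(|z|_x^2)$ and
$k_2(r)=\int_{\R^{n-1}}z_1^2h(|z'|^2+r^2)\,dz'$, with $k_2=0$ if $n=1$. A linear
change of variables gives $\int Wz_iz_j\,dz=\sigma^2\rho Jg^{ij}$. In a boundary
chart it also gives, for $i,j<n$,
\begin{equation}\label{moments}
\int W\,dz'=\rho Jk_0(z_n),\qquad\int Wz_i\,dz'=0,\qquad
\int Wz_iz_j\,dz'=\rho Jg^{ij}k_2(z_n).
\end{equation}
From now on, $\Lambda_i(x,z)$ denotes the coefficients for $\theta=0$,
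$\alpha_1=\rho^{-1/2}$ and $\alpha_2=\rho^{1/2}J$. In this case
$q=|z|_x^2+\frac\delta2z\cdot\partial_x|z|_x^2+\cO(\delta^2|z|^4)$, so
\begin{equation}\label{lambdas}
\Lambda_0=\frac{W}{\rho J},\qquad\Lambda_1=\frac{z\cdot\partial_xW}{2\rho J}.
\end{equation}

\subsection{Intermediate results}
We expand first the normalization and then the transition density.

\begin{proposition}\label{scaling}
There are functions $\omega$ on $X$ and $V$ on $\partial X\times[0,\infty)$,
independent of $\delta$, such that
$$
\log a(x)=\tfrac12\log\rho(x)+\log U(\tau)+\delta V(x_0,\tau)+\delta^2\omega(x)
+\cO(\delta^3+\delta^2e^{-c\tau}).
$$
Here $\omega$ is Lipschitz, and both $V(\cdot,\tau)$ and its Lipschitz constant
are $\cO(e^{-c\tau})$.
\end{proposition}

\begin{proof}
Let $a_0=\rho^{1/2}U(\tau)$, and abbreviate $N=N(\tau,z_n)$. By Lemma
\ref{taylor},
$$
\frac{a_0Ka_0}{\rho}(x)=\int_{\R^n}
(\Lambda_0+\delta\Lambda_1+\delta^2\Lambda_2)(1+N)\,dz+\cO(\delta^3).
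$$
The contribution of $\Lambda_0$ is exactly $1$, by \eqref{mean0} and
\eqref{moments}. Also $\int\Lambda_1\,dz=0$ by parity. Put
$$
r_1(x_0,\tau)=\int\Lambda_1(x_0,z)N\,dz\quad\text{and}\quad
r_2(x)=\int\Lambda_2(x,z)\,dz.
$$
Since $x$ is at distance $\delta\tau$ from $x_0$, we obtain
\begin{equation}\label{residual}
F(\log a_0)-\log\rho=\delta r_1(x_0,\tau)+\delta^2r_2(x)
+\cO(\delta^3+\delta^2e^{-c\tau}).
\end{equation}
Letting $\delta\to0$, first with $(x_0,\tau)$ fixed and then with an interior
point $x$ fixed, shows that $r_1$ and $r_2$ do not depend on the chart. By Lemma
\ref{taylor} they satisfy the bounds claimed for $V$ and $\omega$, respectively.

Let $B_+$ be the Markov operator on the half-line with kernel
$U(\tau)k_0(\tau-t)U(t)$, and define
$$
V(x_0,\cdot)=-(I+B_+)^{-1}r_1(x_0,\cdot),\qquad\omega=-r_2/2,\qquad
\phi=\delta V+\delta^2\omega.
$$
Lemma \ref{linear}, applied to $r_1$ and to its differences in $x_0$, gives the
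bounds on $V$. Let $P_0v=K(a_0v)/Ka_0$. In the variable $z$, this operator has
density $\Lambda_0(1+N)+\cO(\delta e^{-c|z|})$. Hence
$$
P_0\omega=\omega+\cO(\delta),\qquad P_0V=B_+V+\cO(\delta e^{-c\tau}),\qquad
P_0(\phi^2)=\cO(\delta^4+\delta^2e^{-c\tau}).
$$
It follows that
$$
F(\log a_0+\phi)-F(\log a_0)=\phi+\log P_0e^\phi
=-\delta r_1-\delta^2r_2+\cO(\delta^3+\delta^2e^{-c\tau}).
$$
Adding \eqref{residual} gives
$F(\log a_0+\phi)-F(\log a)=\cO(\delta^3+\delta^2e^{-c\tau})$. Lemmas
\ref{linear} and \ref{nonlinear} complete the proof.
\end{proof}

\noindent The density of $B_\eps$ in the variable $z$ is
$\tilde b(x,z)=k_\eps(x,y)a(x)a(y)J(y)/\rho(x)$, where $y=x+\delta z$. We set
$\tilde b=0$ when $y$ is outside the chart, and we extend $V$ by zero to
negative arguments.

\begin{proposition}\label{density}
Let $N=N(\tau,z_n)$ and $\tilde V=V(x_0,\tau)+V(x_0,\tau+z_n)$. For all
$z\in\R^n$,
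$$
\tilde b=(1+N)(\Lambda_0+\delta\Lambda_1+\delta\tilde V\Lambda_0)
+\delta^2(\Lambda_2+2\omega(x)\Lambda_0)
+\cO\left((\delta^3+\delta^2e^{-c\tau})e^{-c|z|}\right).
$$
\end{proposition}

\begin{proof}
If $y$ is in the chart, apply Proposition \ref{scaling} at $x$ and at $y$, and
multiply by the expansion of Lemma \ref{taylor}. By the Lipschitz bounds we may
replace $y_0$ by $x_0$ in $V$, and $y$ by $x$ in $\omega$, within the stated
error. Terms of order $\delta^2$ that contain $N$ or $V$ also belong to the
error. If $y_n<0$, then $1+N=0$ and $|z|>\tau$. If $y$ is outside the chart with
$y_n\ge0$, then $|z|\ge c/\delta$. In both cases the main terms are bounded by
the error.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of Theorem \ref{thm1}]
We begin with (ii), assuming $\|f\|_{C^4}\le1$. Let $f_i(z)$ be the term of
degree $i$ in the Taylor expansion of $f$ at $x$. Then
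$$
L_\eps f(x)=-\delta^{-2}\int\tilde b\,
(\delta f_1+\delta^2f_2+\delta^3f_3)\,dz+\cO(\delta^2).
$$
Insert Proposition \ref{density}. Its remainder contributes
$\cO(\delta^2+\delta e^{-c\tau})$. Among the terms free of $N$ and $\tilde V$,
those of orders $\delta^{-1}$ and $\delta$ are odd in $z$. Thus, up to
$\cO(\delta^2+\delta e^{-c\tau})$,
\begin{equation}\label{four}
\begin{split}
L_\eps f(x)={}&-\int(\Lambda_0f_2+\Lambda_1f_1)\,dz
-\int N(\Lambda_0f_2+\Lambda_1f_1)\,dz\\
&-\delta^{-1}\int N\Lambda_0f_1\,dz-\int(1+N)\tilde V\Lambda_0f_1\,dz.
\end{split}
\end{equation}
By \eqref{lambdas},
$$
\Lambda_0f_2+\Lambda_1f_1
=\frac1{2\rho J}\sum_{i,j}\partial_{x_i}\left(Wz_iz_j\partial_jf\right).
$$
So the first term of \eqref{four} equals $Lf(x)$. In the second we integrate in
$z'$ first and use \eqref{moments}, obtaining
$$
-\frac{\Psi_2(\tau)}{\rho J}\sum_{i,j<n}\partial_i(\rho Jg^{ij}\partial_jf)
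-\frac{\E[N(\tau,Z_n)Z_n^2]}{2\rho J}\,\partial_n(\rho J\partial_nf).
$$
Up to $\cO(\delta e^{-c\tau})$, this is
$\Psi_2(\tau)\Delta^\partial_\rho f(x_0)
-\frac12\E[N(\tau,Z_n)Z_n^2]\,\partial_\nu^2f(x_0)$.

In the last two terms of \eqref{four}, only the part $z_n\partial_nf(x)$ of
$f_1$ survives integration in $z'$. The Neumann condition gives
$\partial_nf(x)=\delta\tau\,\partial_\nu^2f(x_0)+\cO(\delta^2\tau^2)$. These two
terms therefore add up to
$-\tau\,\E[N(\tau,Z_n)Z_n]\,\partial_\nu^2f(x_0)+\cO(\delta e^{-c\tau})$. This
proves (ii).

For (i) we use the standard fact that $I+L:W^{2,p}_N\to L^p$ is an isomorphism
for $1<p<\infty$; see \cite{ADN}. The case $\rho=1$, with elliptic regularity,
shows that smooth functions are dense in $W^{2,p}_N$. We claim that
\begin{equation}\label{bounded}
\|L_\eps f\|_{L^p}\le C\|f\|_{W^{2,p}}\quad\text{for}\quad f\in W^{2,p}_N.
\end{equation}
For smooth $f$, write
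$$
f(x+\delta z)-f(x)=\delta f_1
+\delta^2\int_0^1(1-\theta)\,\partial^2f(x+\theta\delta z)(z,z)\,d\theta.
$$
Since $\tilde b\le Ce^{-c|z|}$, Minkowski's inequality bounds the contribution
of the last term by $C\|f\|_{W^{2,p}}$. Since
$\tilde b=(1+N)\Lambda_0+\cO(\delta e^{-c|z|})$, we also have
\begin{equation}\label{first}
\left|\int\tilde bf_1\,dz\right|\le C\delta|\nabla f(x)|+Ce^{-c\tau}|\partial_nf(x)|.
\end{equation}
By the Neumann condition and H\"older's inequality,
$|\partial_nf(x',s)|^p\le s^{p-1}\int_0^s|\partial_n^2f(x',t)|^p\,dt$. Hence, in
a boundary chart,
\begin{equation}\label{hardy}
\|e^{-c\tau}\partial_nf\|_{L^p}\le C\delta\|f\|_{W^{2,p}}.
\end{equation}
This proves \eqref{bounded}. Convergence on $W^{2,p}_N$ now follows from (ii) by
density.

Conversely, suppose that $L_\eps f$ is bounded in $L^p$ along a sequence
$\eps\to0$, and let $v$ be a weak limit point. Let $p'$ be the conjugate
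exponent. For $\phi\in W^{2,p'}_N$, symmetry gives
$\langle v,\phi\rangle=\lim\langle f,L_\eps\phi\rangle=\langle f,L\phi\rangle$.
The function $\tilde f=(I+L)^{-1}(f+v)\in W^{2,p}_N$ then satisfies
$\langle f-\tilde f,(I+L)\phi\rangle=0$ for all such $\phi$. Hence $f=\tilde f$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{proof2}
\subsection{Notation}
We keep the notation of Section \ref{proof1}, and define the energy norm by
$$
\|v\|_\eps^2=\|v\|_{L^2}^2+\langle L_\eps v,v\rangle,\qquad\text{where}\qquad
\langle L_\eps v,v\rangle=\frac1{2\delta^2}\iint(v(x)-v(y))^2\,d\pi.
$$

\subsection{Intermediate results}
Let $u,v$ be smooth in a boundary chart, with $u$ compactly supported, and let
$i<n$. Integrating in $x_n$ and then by parts in $x_i$ gives
\begin{equation}\label{trace}
\left|\int_{x_n=s}u\,\partial_iv\,dx'\right|
=\left|\int_{x_n>s}(\partial_nu\,\partial_iv-\partial_iu\,\partial_nv)\right|
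\le C\|u\|_{H^1}\|v\|_{H^1}.
\end{equation}
In particular, for $f,v\in H^2$,
\begin{equation}\label{Eb}
|\Eb(f,v)|\le C\|f\|_{H^2}\|v\|_{H^1}.
\end{equation}

The next estimate is accurate to second order in $\delta$, although it uses only
two derivatives of $f$. The device is to spread the energy of each jump along
the segment joining its endpoints, as in the stress tensor of Irving and
Kirkwood \cite{IK}.

\begin{proposition}\label{energy}
For $f,v\in H^2_N$,
$$
\left|\langle(L_\eps-L)f,v\rangle-\kappa\delta\,\Eb(f,v)\right|
\le C\delta^2\|f\|_{H^2}\|v\|_{H^2}.
$$
\end{proposition}

\begin{proof}
By polarization and density we may take $v=f$ smooth, with $\|f\|_{H^2}=1$. We
have
$$
0\le1-\sum\chi(x)\chi(y)=\tfrac12\sum(\chi(x)-\chi(y))^2\le C|x-y|^2.
$$
Inserting the factor $\sum\chi(x)\chi(y)$ into $\langle L_\eps f,f\rangle$ thus
causes an error of at most
$$
C\iint\delta^{-n}e^{-c|x-y|/\delta}(f(x)-f(y))^2\,dx\,dy\le C\delta^2.
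$$
The last bound follows by integrating the gradient along coordinate segments.

Fix a chart, write $y=x+\delta z$, and put
$\phi(\theta)=z\cdot\partial f(x+\theta\delta z)$. Then
$f(y)-f(x)=\delta\int_0^1\phi$, and
$$
0\le\int_0^1\phi^2-\left(\int_0^1\phi\right)^2\le\int_0^1(\phi')^2
\le\delta^2|z|^4\int_0^1|\partial^2f(x+\theta\delta z)|^2\,d\theta.
$$
So replacing $(\int\phi)^2$ by $\int\phi^2$ costs $\cO(\delta^2)$. After the
substitution $\xi=x+\theta\delta z$, the contribution of the chart becomes
$\sum_{i,j}\int S^{ij}\partial_if\,\partial_jf\,d\xi$, where
$$
S^{ij}(\xi)=\frac12\int_0^1\!\!\int z_iz_j\,k_\eps(x,y)\,
(\chi aJ)(x)\,(\chi aJ)(y)\,dz\,d\theta.
$$
Here $x=\xi-\theta\delta z$ and $y=\xi+(1-\theta)\delta z$, and $S^{ij}$ is
supported in the core.

By Proposition \ref{scaling},
$a=\rho^{1/2}U(\tau)(1+\cO(\delta^2+\delta e^{-c\tau}))$. Apply Lemma
\ref{taylor} with $\alpha_1=\alpha_2=\chi\rho^{1/2}J$. The first-order term is
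odd in $z$, so with $\tau=\xi_n/\delta$ we get
$$
S^{ij}(\xi)=\frac{\chi(\xi)^2}2\int_0^1\!\!\int z_iz_jW(\xi,z)
\left(1+N(\tau-\theta z_n,z_n)\right)dz\,d\theta+\cO(\delta^2+\delta e^{-c\tau}).
$$
The trace theorem on the slices $\{\xi_n=s\}$ gives
$\int e^{-c\tau}|\nabla f|^2\le C\delta$, so the remainder contributes
$\cO(\delta^2)$. The terms without $N$ sum over the charts to
$\langle Lf,f\rangle$.

Consider the terms with $N$. Those with exactly one index equal to $n$ vanish by
\eqref{moments}. The one with $i=j=n$ contributes $\cO(\delta^2)$ by
\eqref{hardy}. The rest contribute $\int_0^\infty\Phi(s/\delta)e(s)\,ds$, where
$$
\Phi(\tau)=\frac12\int_0^1\!\!\int N(\tau-\theta r,r)k_2(r)\,dr\,d\theta,\qquad
e(s)=\sum_{i,j<n}\int_{\xi_n=s}\chi^2\rho Jg^{ij}\partial_if\,\partial_jf\,d\xi'.
$$
We have $|e'(s)|\le C$. Indeed, when the derivative falls on the coefficients we
use the trace theorem, and otherwise we use \eqref{trace} with $\partial_nf$ in
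place of $v$. Since $\Phi$ decays exponentially, the contribution is
$\delta e(0)\int_0^\infty\Phi+\cO(\delta^2)$. The numbers $e(0)$ sum over the
charts to $\Eb(f,f)$.

Finally, $N(t,r)=-1$ for $t$ between $0$ and $-\theta r$. Hence
$$
\int_0^\infty N(\tau-\theta r,r)\,d\tau=\int_0^\infty N(\tau,r)\,d\tau-\theta r.
$$
Since $k_2$ is even, $\int_0^\infty\Phi=\int_0^\infty\Psi_2=\kappa$.
\end{proof}

\begin{proposition}\label{dual}
For $f\in H^2_N$ and $v\in L^2$ we have
$|\langle(L_\eps-L)f,v\rangle|\le C\delta\|f\|_{H^2}\|v\|_\eps$.
\end{proposition}

\begin{proof}
We first smooth $v$ in the manner of \cite{BIK}. Let $\zeta\ge0$ be smooth on
$[0,\infty)$, with $\zeta(0)>0$, and supported where $h\ge h(0)/2$. Put
$$
\eta(x,y)=\frac{\zeta(|x-y|^2/\eps)}{\int_X\zeta(|x-y'|^2/\eps)\,dy'}
\quad\text{and}\quad v_1(x)=\int_X\eta(x,y)v(y)\,dy.
$$
Then $\eta+\delta|\nabla_x\eta|\le CK$. The functions $v_1-v$ and $\nabla v_1$
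are the integrals of $v(y)-v(x)$ against $\eta$ and $\nabla_x\eta$. Since
$a\ge c$, the Cauchy--Schwarz inequality gives
$\|v_1-v\|_{L^2}+\delta\|v_1\|_{H^1}\le C\delta\|v\|_\eps$.

Now let $v_2=(I+\delta^2L)^{-1}v_1\in H^2_N$. The form domain of $L$ is $H^1$,
so the spectral theorem gives
$$
\|v_2-v\|_{L^2}+\delta\|v_2\|_{H^1}+\delta^2\|v_2\|_{H^2}\le C\delta\|v\|_\eps.
$$
Estimate $\langle(L_\eps-L)f,v-v_2\rangle$ by \eqref{bounded}, and estimate
$\langle(L_\eps-L)f,v_2\rangle$ by Proposition \ref{energy} and \eqref{Eb}. Each
is at most $C\delta\|f\|_{H^2}\|v\|_\eps$ in absolute value.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}[Proof of Theorem \ref{thm2}]
We use a duality argument of the kind familiar from operator estimates in
homogenization; see \cite{Su} and its references. Let $A=(L_\eps-L)R$, which is
bounded on $L^2$. The resolvent identity and its adjoint give
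$R_\eps=R-R_\eps A=R-A^*R_\eps$. Substituting the second formula into the first
yields
$$
R_\eps=R-RA+A^*R_\eps A.
$$
By Proposition \ref{energy}, $\|RA-\kappa\delta\Gamma\|\le C\delta^2$. For
$u\in L^2$, let $v=R_\eps Au$. By Proposition \ref{dual},
$$
\langle A^*R_\eps Au,u\rangle=\|v\|_\eps^2=\langle Au,v\rangle
\le C\delta\|u\|_{L^2}\|v\|_\eps.
$$
Hence $\|v\|_\eps\le C\delta\|u\|_{L^2}$, and the nonnegative operator
$A^*R_\eps A$ has norm at most $C\delta^2$. This proves the expansion. For a
Gaussian we have seen that $\Psi_2=0$, so $\kappa=0$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}
\begin{proof}[Proof of Corollary \ref{cor1}]
The spectrum of $R_\eps$ above $\eps/(1+\eps)$ consists of the eigenvalues
$(1+(1-\beta_i)/\eps)^{-1}$. On $E$, the quadratic form of $\Gamma$ is
$(1+\lambda)^{-2}\Eb$. Theorem \ref{thm2} and first-order perturbation theory
for an isolated eigenvalue of a self-adjoint operator \cite{Kato} give
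$$
\frac{1-\beta_{j+i}}\eps=\lambda+\delta\eig_i(\kappa\Eb)+\cO(\eps).
$$
The left side differs from $\lambda_{j+i,\eps}$ by $\cO(\eps)$. A corresponding
unit eigenfunction $\psi$ satisfies
$\|(R-(1+\lambda)^{-1})\psi\|_{L^2}\le C(|\kappa|\delta+\eps)$. The last claim
follows because $R-(1+\lambda)^{-1}$ is invertible on $E^\perp$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Both operators fix constants, so we work on the orthogonal complement of the
constants. There $L\ge c$, and $L_\eps\ge c$ by Theorem \ref{thm2}. For
$\arg\zeta=\pm\pi/4$,
$$
(L_\eps-\zeta)^{-1}-(L-\zeta)^{-1}
=(I+L_\eps)(L_\eps-\zeta)^{-1}\,(R_\eps-R)\,(I+L)(L-\zeta)^{-1},
$$
and the two outer factors are uniformly bounded. By \eqref{Eb},
$$
\|\Gamma(I+L)(L-\zeta)^{-1}\|\le C\|(L-\zeta)^{-1}\|_{L^2\to H^1}\le C|\zeta|^{-1/2}.
$$
So the difference of resolvents has norm at most
$C(\eps+|\kappa|\delta|\zeta|^{-1/2})$. Integrating it against
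$e^{-m\eps\zeta}$ along the two rays gives
$$
\|e^{-m\eps L_\eps}-e^{-m\eps L}\|\le C(m^{-1}+|\kappa|m^{-1/2}).
$$

By Lemma \ref{linear}, $B_\eps-B_\eps^2$ has norm at most $2-c$ on $L^\infty$.
By symmetry and interpolation the same holds on $L^2$, so the spectrum of
$B_\eps$ lies in $[-1+c,1]$. On this interval
$|\beta^m-e^{-m(1-\beta)}|\le C/m$. Hence
$\|B_\eps^m-e^{-m\eps L_\eps}\|\le C/m$.
\end{proof}

\subsection{Proof of Corollary \ref{cor3}}
We first record two identities that hold for every $h$ and $n$. Let
$$
\Theta(r)=\int_\R(U(t+r)-U(t))^2\,dt\le C(1+|r|).
$$
Expanding the square on $(-\infty,T)$ and letting $T\to\infty$ gives
$$
\int_0^\infty N(\tau,r)\,d\tau=\int_0^\infty(U^2-1)\,dt+\frac r2-\frac{\Theta(r)}2.
$$
By \eqref{mean0}, the left side has mean zero at $r=Z_n$. So the first term on
the right equals $\frac12\E\,\Theta(Z_n)$, and therefore
\begin{equation}\label{cov}
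\int_0^\infty\E\left[N(\tau,Z_n)Z_i^2\right]d\tau
=-\tfrac12\Cov\left(Z_i^2,\Theta(Z_n)\right)\quad\text{for}\quad1\le i\le n.
\end{equation}
Next, $U=1_{[0,\infty)}+U_1$ with $U_1\in L^1\cap L^2$. Plancherel's theorem
gives
\begin{equation}\label{fourier}
\Theta(r)=\int_\R(1-\cos r\eta)\,M(\eta)\,d\eta,\qquad
M(\eta)=\frac1\pi\left|\frac1{i\eta}+\widehat{U_1}(\eta)\right|^2,
\end{equation}
where $M$ is strictly positive near $\eta=0$.

\begin{proof}[Proof of Corollary \ref{cor3}]
Since $h$ decays, its Schoenberg measure has no atom at zero. Thus $Z$ has the
law of $\sqrt S\,G$, where $G$ is a standard Gaussian vector and $S>0$ is
independent of $G$. The variable $S$ is constant if and only if $h$ is Gaussian.
Given $S$, the coordinates $Z_1$ and $Z_n$ are independent. By \eqref{cov} and
\eqref{fourier},
$$
\kappa=-\tfrac14\Cov(S,\phi(S)),\qquad\text{where}\qquad
\phi(S)=\int_\R(1-e^{-S\eta^2/2})\,M(\eta)\,d\eta.
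$$
The function $\phi$ is strictly increasing, so the covariance is positive unless
$S$ is constant. If $\partial X\neq\emptyset$, then $\Gamma$ is nonnegative and
nonzero, so $\Eb(f,f)>0$ for some eigenfunction $f$. The last claim follows from
Theorem \ref{thm2} and Corollary \ref{cor1}.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{proof3}
\subsection{Notation}
In this section $h$ is a multiple of $e^{-t/2}$, so $Z$ is a standard Gaussian
vector. The density $\rho$ is smooth, and hence so are $a=\rho/Ka$ and the
eigenfunctions of $L$. We regard tangent vectors as vectors in $\R^D$. For
$f\in E$, the error of the trapezoid rule is the antisymmetric function
$$
T_f(x,y)=f(y)-f(x)-\tfrac12\left(\nabla f(x)+\nabla f(y)\right)\cdot(y-x).
$$
We also define
$$
G_f(x)=\frac1\eps\int_Xb_\eps(x,y)\,\nabla f(x)\cdot(y-x)\,d\hat\mu(y),\qquad
H_f(x)=\int_Xb_\eps(x,y)\,T_f(x,y)\,d\hat\mu(y).
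$$
We write $u=\nabla f$ and $\nabla^3f(v_1,v_2,v_3)=(\nabla_{v_1}\nabla^2f)(v_2,v_3)$.
All error terms are uniform over $f$ in the unit ball of $E$.

\subsection{Useful lemmas}
\begin{lemma}\label{trapezoid}
The function $T_f$ vanishes to third order on the diagonal, with leading term
$$
T_3(v)=-\tfrac1{12}\nabla^3f(v,v,v)+\tfrac16\II(v,v)\cdot\II(v,u),
\qquad v\in T_xX.
$$
The derivative of this cubic polynomial in the direction $u$ is
$$
\Omega(v)=-\tfrac14\nabla^3f(u,v,v)+\tfrac12|\II(u,v)|^2.
$$
\end{lemma}

\begin{proof}
By continuity we may assume that $x$ is an interior point. Let $y(t)$ be the
geodesic from $x$ with velocity $v$, and let $\phi(t)=f(y(t))$. Then
$$
\phi(t)-\phi(0)=\tfrac t2\left(\phi'(0)+\phi'(t)\right)
-\tfrac{t^3}{12}\nabla^3f(v,v,v)+\cO(t^4).
$$
The vector $y''=\II(y',y')$ is normal to $X$, and
$u\cdot y'''(0)=-\II(v,v)\cdot\II(v,u)$. Expanding about either endpoint shows
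that, for $t_*\in\{0,t\}$,
$$
\nabla f(y(t_*))\cdot(y(t)-x)
=t\phi'(t_*)-\tfrac{t^3}6\II(v,v)\cdot\II(v,u)+\cO(t^4).
$$
This gives $T_3$. Its derivative in the direction $u$ is
$$
-\tfrac1{12}\left(\nabla^3f(u,v,v)+2\nabla^3f(v,u,v)\right)
+\tfrac16\left(2|\II(u,v)|^2+\II(v,v)\cdot\II(u,u)\right).
$$
The Ricci identity and the Gauss equation give
$$
\nabla^3f(v,u,v)-\nabla^3f(u,v,v)=\II(v,v)\cdot\II(u,u)-|\II(u,v)|^2,
$$
and substituting this yields $\Omega$.
\end{proof}

\begin{lemma}\label{average}
Let $G\in C^\infty(X\times X)$ vanish to order $m$ on the diagonal, with leading
term $G_m(x,v)$. If $m$ is odd, then
$\int b_\eps(x,y)G(x,y)\,d\hat\mu(y)=\cO(\delta^{m+1}+\delta^me^{-c\tau})$. If
$m$ is even, then
$$
\delta^{-m}\iint G\,d\pi=\int_X\E\,G_m(x,Z)\,d\hat\mu
+\delta\int_{\partial X}\int_0^\infty
\E\left[N(\tau,Z_n)G_m(x_0,Z)\right]d\tau\,\rho\,dx_0+\cO(\delta^2).
$$
Here tangent spaces are identified with $\R^n$ by orthonormal frames, with
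$e_n=\nu$ on $\partial X$.
\end{lemma}

\begin{proof}
In a chart,
$\delta^{-m}G(x,x+\delta z)=G_m(x,z)+\delta G_{m+1}(x,z)+\cO(\delta^2|z|^{m+2})$,
where $G_{m+1}$ is a homogeneous polynomial of degree $m+1$ in $z$. By
Proposition \ref{density},
$$
\tilde b=\Lambda_0+\delta\Lambda_1+N\Lambda_0
+\cO\left((\delta^2+\delta e^{-c\tau})e^{-c|z|}\right).
$$
If $m$ is odd, then $\int\Lambda_0G_m\,dz=0$, which gives the first claim. If
$m$ is even, then $\Lambda_0G_{m+1}+\Lambda_1G_m$ is odd, so
$$
\delta^{-m}\int\tilde b\,G\,dz=\E\,G_m(x,Z)+\E\left[N(\tau,Z_n)G_m(x_0,Z)\right]
+\cO(\delta^2+\delta e^{-c\tau}).
$$
Integrate this against $d\hat\mu$, which in the collar equals
$\delta\,(\rho(x_0)+\cO(\delta\tau))\,d\tau\,dx_0$.
\end{proof}

\noindent By \eqref{mean0} and the definition of $\gamma$,
\begin{equation}\label{rule}
\E\left[G_m(x_0,Z)\mid Z_n\right]=c_0+c_1Z_n^2\quad\Longrightarrow\quad
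\int_0^\infty\E\left[N(\tau,Z_n)G_m(x_0,Z)\right]d\tau=-8\gamma c_1.
\end{equation}

\subsection{Intermediate results}
The following exact identity is specific to the Gaussian. It starts from the
formula for the gradient of the normalization function that is used in
\cite[Proposition 1]{MC}.

\begin{proposition}\label{exact}
For $f\in E$,
$$
(I-B_\eps)\left(f+\tfrac\eps2G_f\right)=\eps\lambda B_\eps f-H_f.
$$
Moreover, $\|G_f\|_{L^\infty}=\cO(1)$ and $\|H_f\|_{L^2}=\cO(\eps^{7/4})$.
\end{proposition}

\begin{proof}
Differentiating the Gaussian gives $\nabla f\cdot\nabla\log Ka=G_f$. Since
$a=\rho/Ka$,
$$
a^{-1}\dv(a\nabla f)=\rho^{-1}\dv(\rho\nabla f)-G_f=-2\lambda f-G_f.
$$
The vector field $y\mapsto K(x,y)a(y)\nabla f(y)$ is tangent to $\partial X$, so
its divergence has integral zero. This says that
$$
\int_Xb_\eps(x,y)\,\nabla f(y)\cdot(y-x)\,d\hat\mu(y)
=-\eps B_\eps(2\lambda f+G_f)(x).
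$$
Integrating the definition of $T_f$ now gives
$H_f=B_\eps f-f-\frac\eps2G_f+\frac\eps2B_\eps(2\lambda f+G_f)$, which is the
identity.

We have $\nabla f(x)\cdot(y-x)=\delta f_1+\cO(\delta^2|z|^2)$ and
$\partial_nf(x)=\cO(\delta\tau)$, so \eqref{first} gives the bound on $G_f$. By
Lemmas \ref{trapezoid} and \ref{average}, $H_f=\cO(\delta^4+\delta^3e^{-c\tau})$,
whose $L^2$ norm is $\cO(\delta^{7/2})$.
\end{proof}

\noindent Define a bilinear form on $E$ by
$$
\mathcal Q(f,v)=-\frac{\eps\lambda}2\langle G_f,v\rangle
-\frac1\eps\langle H_f,v\rangle-\frac{\eps\lambda^2}2\langle f,v\rangle.
$$

\begin{proposition}\label{form}
For $f\in E$ we have $\mathcal Q(f,f)=Q_\eps(f)+\cO(\eps^2)$.
\end{proposition}

\begin{proof}
By the symmetry of $\pi$,
$$
-\langle G_f,f\rangle=\frac1{2\eps}\iint\left((fu)(y)-(fu)(x)\right)\cdot(y-x)\,d\pi.
$$
The integrand has leading term $(u\cdot v)^2+f\,\nabla^2f(v,v)$. For this term,
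$c_1=f\,\partial_\nu^2f$ in \eqref{rule}. Since
$\int|u|^2d\hat\mu=2\lambda\|f\|_{L^2}^2$, Lemma \ref{average} gives
\begin{equation}\label{Gterm}
-\frac\lambda2\langle G_f,f\rangle=\frac{\lambda^2}2\|f\|_{L^2}^2
+\frac\lambda4\int_Xf\dv u\,d\hat\mu
-2\gamma\delta\lambda\int_{\partial X}f\,\partial_\nu^2f\,\rho\,dx_0+\cO(\eps).
\end{equation}

Since $T_f$ is antisymmetric,
$-\langle H_f,f\rangle=\frac12\iint T_f(x,y)(f(y)-f(x))\,d\pi$. This integrand
has leading term $(u\cdot v)T_3(v)$. Gaussian integration by parts and Lemma
\ref{trapezoid} give
$$
\E\left[(u\cdot Z)T_3(Z)\right]=\E\,\Omega(Z)
=-\tfrac14u\cdot\nabla(\dv u)+\tfrac12|\II(u,\cdot)|^2,
$$
and Green's formula gives
$\int_Xu\cdot\nabla(\dv u)\,d\hat\mu=2\lambda\int_Xf\dv u\,d\hat\mu$. On
$\partial X$ the vector $u$ is orthogonal to $\nu$, so the Gaussian integration
by parts is also valid conditionally on $Z_n$. Hence $c_1=\Omega(\nu)$ in
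\eqref{rule}.

To evaluate $\Omega(\nu)$, differentiate $u\cdot\nu=0$ along a vector $e$
tangent to $\partial X$. This gives
$\nabla^2f(e,\nu)=-u\cdot\nabla_e\nu=-e\cdot\nabla_u\nu$. Taking
$e=\nabla_u\nu$, we find
$$
\nabla^3f(u,\nu,\nu)=u\cdot\nabla^\partial(\partial_\nu^2f)-2\nabla^2f(\nabla_u\nu,\nu)
=u\cdot\nabla^\partial(\partial_\nu^2f)+2|\nabla_u\nu|^2.
$$
On $\partial X$, the eigenvalue equation reads
$\Delta_\rho^\partial f=2\lambda f+\partial_\nu^2f$. Hence
$$
\int_{\partial X}u\cdot\nabla^\partial(\partial_\nu^2f)\,\rho\,dx_0
=\int_{\partial X}(2\lambda f+\partial_\nu^2f)\,\partial_\nu^2f\,\rho\,dx_0.
$$
Lemma \ref{average} now yields
\begin{equation}\label{Hterm}
\begin{split}
-\frac{\langle H_f,f\rangle}{\eps^2}={}&-\frac\lambda4\int_Xf\dv u\,d\hat\mu
+\frac14\int_X|\II(u,\cdot)|^2\,d\hat\mu\\
&+\gamma\delta\int_{\partial X}\left(2\lambda f\,\partial_\nu^2f+(\partial_\nu^2f)^2
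+2|\nabla_u\nu|^2-2|\II(u,\nu)|^2\right)\rho\,dx_0+\cO(\eps).
\end{split}
\end{equation}
When \eqref{Gterm} and \eqref{Hterm} are added, the terms $f\dv u$ and
$f\,\partial_\nu^2f$ cancel. Multiplying by $\eps$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}[Proof of Theorem \ref{thm3}]
For a standard Gaussian, $\Cov(Z_n^2,1-\cos\eta Z_n)=\eta^2e^{-\eta^2/2}$. By
\eqref{cov} and \eqref{fourier},
$$
\gamma=\frac1{16}\int_\R\eta^2e^{-\eta^2/2}M(\eta)\,d\eta>0.
$$

Let $\psi_0,\dots,\psi_{l-1}$ be orthonormal eigenfunctions of $B_\eps$ with
eigenvalues $\beta_j,\dots,\beta_{j+l-1}$, and let $v_i$ be the orthogonal
projection of $\psi_i$ onto $E$. Since $\kappa=0$, Corollary \ref{cor1} gives
$\lambda_{j+i,\eps}=\lambda+\cO(\eps)$ and $\|\psi_i-v_i\|_{L^2}=\cO(\eps)$. In
particular, the Gram matrix of the $v_i$ is $I+\cO(\eps^2)$.

Write $\beta=\beta_{j+i}$ and pair the identity of Proposition \ref{exact} with
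$\psi_i$. For $f\in E$ this gives
$$
(1-\beta-\eps\lambda\beta)\langle f,v_i\rangle
=-\frac\eps2(1-\beta)\langle G_f,\psi_i\rangle-\langle H_f,\psi_i\rangle.
$$
By the bounds in that proposition, replacing $\psi_i$ by $v_i$ and $1-\beta$ by
$\eps\lambda$ on the right costs $\cO(\eps^{11/4})$. On the left,
$\beta=e^{-\eps\lambda_{j+i,\eps}}$ gives
$$
1-\beta-\eps\lambda\beta=\eps(\lambda_{j+i,\eps}-\lambda)
+\tfrac12\eps^2\lambda^2+\cO(\eps^3).
$$
Therefore
$$
\mathcal Q(f,v_i)=(\lambda_{j+i,\eps}-\lambda)\langle f,v_i\rangle+\cO(\eps^{7/4}).
$$
So, up to $\cO(\eps^{7/4})$, the matrix of $\mathcal Q$ in the basis $(v_i)$ is
diagonal with entries $\lambda_{j+i,\eps}-\lambda$. By Proposition \ref{form},
its symmetric part is the matrix of $Q_\eps$ up to $\cO(\eps^2)$. The basis is
orthonormal up to $\cO(\eps^2)$, so Weyl's eigenvalue inequality completes the
proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor4}}
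\begin{proof}[Proof of Corollary \ref{cor4}]
Here $\II=0$, so $\eps^{-3/2}Q_\eps$ is a fixed nonnegative form on $E$. We must
show that it is definite when $\lambda>0$. Suppose that it vanishes at $f\in E$.
Then $\partial_\nu^2f=0$ and $\nabla_{\nabla f}\nu=0$ on $\partial X$.

Near a boundary point farthest from the origin, the shape operator is
invertible. Hence $\nabla f=0$ on a nonempty open subset of $\partial X$; for
$n=1$ this is just the Neumann condition. On that subset
$2\lambda f=\Delta_\rho^\partial f-\partial_\nu^2f=0$, so the Cauchy data of $f$
vanish there. Extend $\rho$ smoothly, and $f$ by zero, across this part of the
boundary. The extension solves a second-order elliptic equation with smooth
coefficients on a connected open set, and it vanishes on an open subset. By
unique continuation \cite{Ar}, $f=0$.
\end{proof}

\end{document}
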